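\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{Tensegrity Models and Sparse Eigenvalue Assignment\\ for Vehicle Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensegrity model for a formation of $N$ vehicles is specified by a positive semi-definite stress matrix. Its kernel encodes the shape, and its nonzero eigenvalues set the poles of the linear formation dynamics. Nabet and Leonard realize any non-collinear planar shape with any list of positive eigenvalues, in general by all-to-all coupling. We ask how many edges are needed when the list is prescribed exactly. In the plane, every list requires $3N-6$ edges for some shapes. This number suffices for all non-collinear shapes if, for each $j$, the $j$th largest eigenvalue exceeds the next by a factor $1+C\log(j+1)/j$, with $C$ an explicit constant. With arbitrary multiplicities, $N(\log N)^{O(1)}$ edges suffice, provided that a fixed fraction of the eigenvalues exceed another fixed fraction by a fixed factor. Some logarithmic factor is necessary. If the ratio of the extreme nonzero eigenvalues is bounded, then a list with two distinct values forces at least a constant times $N\log N$ edges for every shape, and a list with a bounded number of distinct values forces a superlinear number. The results extend to every fixed dimension.
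\end{abstract}

\section{Introduction}

A group of vehicles that holds a formation pays for each interconnection in sensing and communication. In return it obtains a closed-loop response, which determines how quickly disturbances decay and at which frequencies the group oscillates. A designer may wish to specify this response once and use it for whatever shape a mission calls for. In this paper we study how many interconnections such a specification costs.

We work with the models of Nabet and Leonard \cite{NL}, in which vehicles are the nodes of a virtual tensegrity structure and control forces act along its cables and struts. Their design starts from a desired shape and a list of positive numbers. It returns a stress matrix whose kernel is given by the shape and whose nonzero eigenvalues are the given numbers. The list is then kept fixed while the shape changes. The resulting graph is usually complete. In a five-node example they remove an edge by changing the eigenvalues along with the eigenvectors. This raises the question of what can be done with the eigenvectors alone: \emph{given the eigenvalues, how many edges are needed to realize every shape?}

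Much is known when the eigenvalues are left free. The role of positive semi-definite stress matrices was established by Connelly \cite{Con82}. Kelly and Micheletti \cite{KM} construct a universally rigid framework with the minimal number $2N-2$ of edges on any generic set of $N$ points in the plane, and by a theorem of Gortler and Thurston \cite{GT} it carries such a matrix of maximal rank. Alfakih, Taheri and Ye \cite{ATY} construct these matrices on trilateration graphs, which have $3N-6$ edges. In the control literature, sparsity is traded against the extreme eigenvalues by numerical optimization; see Li, Leus and Rajan \cite{LLR} and their references. Whole spectra have been prescribed for weighted graph Laplacians. Fallat, Gupta and Lin \cite{FGL} ask which spectra a given graph admits. Forrow, Woodhouse and Dunkel \cite{FWD} realize any spectrum on a dense graph and then sparsify it. Sparsification, including the linear-size theorem of Batson, Spielman and Srivastava \cite{BSS}, preserves eigenvalues only approximately. We know of no earlier subquadratic bound for a general shape together with an exactly prescribed spectrum.

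We prove three results, stated here for non-collinear shapes in the plane. First, the least possible answer to the question is $3N-6$. Every list needs this many edges on an open set of shapes, and this many suffice for all shapes when the relative gap below the $j$th largest eigenvalue is at least $C\log(j+1)/j$ for each $j$. Second, gaps between consecutive eigenvalues are not needed for a nearly linear count. If the $r$ largest eigenvalues exceed the $r$ smallest by a fixed factor, then $(N^2/r)(\log N)^{O(1)}$ edges suffice for every shape. Third, the logarithms cannot all be removed. A list with two distinct values of bounded ratio needs at least a constant times $N\log N$ edges for every shape. A list with a bounded number of distinct values and bounded ratio needs a superlinear number. Exact assignment can therefore cost more than approximate assignment, since a bounded ratio alone can be had with $O(N)$ edges.

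The second result rests on an expander whose spectral bounds have sparse sum-of-squares certificates, which we obtain from the zig-zag product of Reingold, Vadhan and Wigderson \cite{RVW}. A dilation in the manner of Halmos \cite{Hal}, related to the block encodings of quantum computing \cite{GSLW}, turns the certificates into a sparse matrix with the required eigenvalues. The third result adapts the deletion of high-degree vertices used in lower bounds for bounded-depth circuits \cite{DDPW,Pud,RS}.

Section~\ref{sec:model} sets up the problem in any fixed dimension. Section~\ref{sec:min} determines the minimal number of edges, Section~\ref{sec:upper} gives the general construction, and Section~\ref{sec:lower} proves the lower bounds for clustered and repeated eigenvalues. Limitations and open questions are collected in Section~\ref{sec:final}.

\section{Tensegrity Models with Prescribed Eigenvalues}\label{sec:model}

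\subsection{Stress matrix and formation dynamics}

Fix $k\geq2$, let $N>k$, and put $N'=N-k$. A \emph{placement} $\mathbf q$ consists of points $\vec q_1,\ldots,\vec q_N\in\R^{k-1}$ that do not lie in one hyperplane. The planar case is $k=3$. The vector $\one=(1,\ldots,1)^T$ and the $k-1$ coordinate vectors of $\mathbf q$ span a $k$-dimensional subspace $K\subset\R^N$. It is unchanged by rigid motions, so it depends only on the shape. Let $V$ be an $N\times k$ matrix whose columns are an orthonormal basis of $K$, and let $H=VV^T$.

By a \emph{tensegrity} for $\mathbf q$ we mean a symmetric positive semi-definite matrix $\Omega$ with kernel $K$. Its \emph{edges} are the pairs $i\neq j$ with nonzero stress $\omega_{ij}=-\Omega_{ij}$. An edge is a cable if $\omega_{ij}>0$ and a strut otherwise. The \emph{spectrum} of the tensegrity is the list of its nonzero eigenvalues,
\[
D=(d_1\geq d_2\geq\cdots\geq d_{N'}>0),
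\]
and its \emph{ratio} is $d_1/d_{N'}$.

In the linear model of \cite{NL}, each coordinate vector $\mathbf x$ of the formation obeys
\[
\ddot{\mathbf x}=-\nu\dot{\mathbf x}-\Omega\mathbf x,\qquad \nu>0.
\]
The modes in $K$ are affine motions of the desired shape. The other modes have as poles the roots of $s^2+\nu s+d_j$, so prescribing $D$ assigns all of these poles. The augmented model of \cite{NL}, which also controls scale, is built from the same matrix $\Omega$.

\subsection{Counting edges}

If the columns of $\Lambda$ are an orthonormal basis of $K^\perp$, then $\Lambda\operatorname{diag}(D)\Lambda^T$ is a tensegrity with spectrum $D$. This is the construction of \cite{NL}. Let $e(\mathbf q,D)$ be the least number of edges over all choices of $\Lambda$, and define
\[
E(D)=\max_{\mathbf q}e(\mathbf q,D),\qquad e_0=kN-\binom{k+1}{2}.
\]
Thus $e_0=3N-6$ in the plane and $e_0=4N-10$ in space. Constants in $O(\cdot)$ may depend on $k$.

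For comparison, a bound on the ratio alone is inexpensive. For each set of $k+1$ nodes, let $\mathbf c$ be the vector, supported on that set, of signed maximal minors of the corresponding rows of $V$. The Cauchy--Binet formula gives $\sum\mathbf c\mathbf c^T=I-H$. By \cite[Theorem 3.1]{BSS}, a rank-one decomposition of the identity on an $N'$-dimensional space has a nonnegative reweighting with at most $36N'$ terms and condition number at most $(7/5)^2$. Hence every placement has a tensegrity with $O(N)$ edges and ratio at most $2$. Its individual eigenvalues, however, are not ours to choose.

We write $\nnz(M)$ for the number of nonzero entries of a matrix $M$, and call a matrix \emph{$s$-sparse} if each row has at most $s$ nonzero entries. Expanding $M$ entry by entry shows that
\begin{equation}\label{count}
\nnz(X^TMY)\leq ss'\,\nnz(M)\quad\text{if $X$ is $s$-sparse and $Y$ is $s'$-sparse.}
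\end{equation}

\section{Minimal Number of Edges}\label{sec:min}

\subsection{Shapes that require $e_0$ edges}

We first show that no spectrum can serve all shapes with fewer than $e_0$ edges. The obstruction is a cluster of vehicles at widely different scales. Some edges must hold the cluster together, and others, whose stresses tend to zero, must balance the resulting forces.

\begin{thm}\label{floor}
For every $\kappa\geq1$ there is a nonempty open set of placements for which every tensegrity of ratio at most $\kappa$ has at least $e_0$ edges. In particular, $E(D)\geq e_0$ for every $D$.
\end{thm}

\textbf{Proof:} Put $m=k-1$. Choose $\vec u_1,\ldots,\vec u_{N-1}\in\R^m$ so that any $m$ of them are linearly independent and the first $m$ are the standard basis. For $t\geq0$ define a placement by
\[
\vec q_i=\vec u_i\quad(i\leq m),\qquad
\vec q_i=t^{\,i-m}\vec u_i\quad(m<i<N),\qquad \vec q_N=0.
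\]
The projection $H^t$ is continuous in $t$, also at $t=0$. Take any sequence of positive $t\to0$ and tensegrities $\Omega^t$ with
\begin{equation}\label{sandwich}
I-H^t\preceq\Omega^t\preceq\kappa(I-H^t).
\end{equation}
Along a subsequence they have a common graph $G$ and converge to a matrix $\Omega^0$. We show that $G$ has at least $e_0$ edges.

By (\ref{sandwich}), the kernel of $\Omega^0$ is spanned by $\one$ and the standard basis vectors $\mathbf e_1,\ldots,\mathbf e_m$. So the first $m$ rows of $\Omega^0$ vanish, and $\Omega^0_{ii}>0$ for $i>m$. Call an edge $ij$ of $G$ \emph{strong} if $\Omega^0_{ij}\neq0$ and \emph{weak} otherwise. The strong edges connect $\{m+1,\ldots,N\}$, since the indicator vector of each component is in the kernel. There are therefore at least $N-m-1$ strong edges.

Fix $i>m$, and let $j$ be the least index with $\Omega^0_{ij}\neq0$. Then $m<j\leq i$, and $j<N$ because the row sums to zero. Dividing the equilibrium equation $\sum_l\Omega^t_{il}\vec q_l=0$ by $t^{j-m}$ gives
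\[
t^{m-j}\sum_{l<j}\Omega^t_{il}\vec q_l\longrightarrow-\Omega^0_{ij}\vec u_j.
\]
Hence $\vec u_j$ lies in the span of the $\vec u_l$ for which $l<j$ and $il$ is an edge. There must be at least $m$ such $l$, and these edges are weak by the choice of $j$. Counting each edge at its larger end, we find $m(N-m)$ weak edges whose larger end exceeds $m$.

Finally, let $a<b\leq m$. The $a$th coordinate vector is $\mathbf e_a+t(v_a\mathbf e_{m+1}+o(1))$, where $v_a$ is the $a$th entry of $\vec u_{m+1}$. The independence assumption gives $v_a\neq0$, and likewise $v_b\neq0$. Coordinate vectors are in the kernel of $\Omega^t$, so for small $t$
\[
\Omega^t_{ab}=t^2\left(v_av_b\,\Omega^0_{m+1,m+1}+o(1)\right)\neq0.
\]
In total $G$ has at least $(N-m-1)+m(N-m)+\binom m2=e_0$ edges.

It follows that for all small $t>0$, no matrix satisfying (\ref{sandwich}) has fewer than $e_0$ edges. By compactness, the placements that do admit such a matrix form a closed subset of the set of placements. Its complement is the required open set. $\quad\square$

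\medskip
For most spectra the bound is not special to clustered shapes. Fix a placement with algebraically independent coordinates. A graph with $e$ edges that supports a tensegrity for it is rigid \cite{Con05}, hence infinitesimally rigid \cite{AR}. Its equilibrium stresses then form a space of dimension $e-(k-1)N+\binom k2$, which is less than $N'$ when $e<e_0$. Ordered eigenvalues are Lipschitz functions of the matrix, so $e(\mathbf q,D)\geq e_0$ for almost every $D$.

\subsection{Separated eigenvalues}

We now attain the bound on a trilateration graph. Choose $k$ \emph{base nodes} that span a simplex of maximal volume, and number the other nodes $1,\ldots,N'$. Let $\mathbf w_i\in\R^k$ be the barycentric coordinates of node $i$. By Cramer's rule their entries lie in $[-1,1]$, so $\|\mathbf w_i\|^2\leq k$. Let $\mathbf c_i\in\R^N$ equal $1$ at node $i$, $-\mathbf w_i$ on the base nodes and zero elsewhere. These vectors are a basis of $K^\perp$. For positive $t_i$, the matrix
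\begin{equation}\label{tri}
\Omega=\sum_{i=1}^{N'}t_i\mathbf c_i\mathbf c_i^T
\end{equation}
is thus a tensegrity with at most $kN'+\binom k2=e_0$ edges.

Choosing the $t_i$ is a multiplicative inverse eigenvalue problem. Fixed-point methods for such problems with well separated eigenvalues are classical \cite{Had}. To allow small gaps we order the nodes greedily, as in sequential experimental design \cite{Wyn}.

\begin{lem}\label{greedy}
The vectors $\mathbf w_i$ can be ordered so that, with $G_j=I+\sum_{l<j}\mathbf w_l\mathbf w_l^T$,
\[
\mathbf w_i^TG_j^{-1}\mathbf w_i\leq\theta_j:=\min\{k,\,12k^2/j\}\qquad\text{for all } i\geq j.
\]
\end{lem}
\textbf{Proof:} See Appendix~\ref{appA}.

\begin{thm}\label{separated}
Suppose that $d_j\geq(1+\gamma_j)d_{j+1}$ for $1\leq j<N'$, where either
\[
\text{(a)}\ \ \gamma_j=2k+1\ \text{ for all } j,\qquad\text{or}\qquad
\text{(b)}\ \ \gamma_j=160k^2\,\frac{\ln(j+1)}{j}\ \text{ for all } j.
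\]
Then $E(D)=e_0$.
\end{thm}

\textbf{Proof:} Order the nodes as in Lemma~\ref{greedy}. Let $W$ have rows $\mathbf w_i^T$ and let $T=\operatorname{diag}(t_i)$. The nonzero eigenvalues $\lambda_1\geq\cdots\geq\lambda_{N'}$ of (\ref{tri}) are the eigenvalues of
\[
M=T^{1/2}(I+WW^T)T^{1/2}.
\]
Consider the box $d_j/(1+\gamma_j)\leq t_j\leq d_j$, on which $t_1\geq\cdots\geq t_{N'}$. Since $M\succeq T$, we have $\lambda_j\geq d_j$ on the face $t_j=d_j$. We show that $\lambda_j\leq d_j$ on the opposite face. The Poincar\'e--Miranda theorem then gives a point of the box with $\lambda_j=d_j$ for all $j$, and Theorem~\ref{floor} gives equality.

Fix $j$ and suppose $t_j=d_j/(1+\gamma_j)$. For $i\geq j$ put $x_i=d_j/t_i-1>0$. We claim that
\begin{equation}\label{gapsum}
\theta_j\sum_{i\geq j}\frac1{x_i}\leq1.
\end{equation}
We have $x_j=\gamma_j$, and $1+x_i\geq\prod_{l=j}^{i-1}(1+\gamma_l)$ for $i>j$. In case (a), with $\rho=2k+2$,
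\[
\sum_{i\geq j}\frac1{x_i}\leq\frac1{\rho-1}\Big(1+\sum_{s\geq0}\rho^{-s}\Big)=\frac{4k+3}{(2k+1)^2}\leq\frac1k.
\]
In case (b), put $g=160k^2\ln(j+1)\geq2$, so that $\gamma_l\geq g/l$ for $l\geq j$. Then $x_i\geq g(i-j)/(2j)$ for $j<i\leq2j$. For $i>2j$,
\[
x_i\geq\Big(1+\frac g2\Big)\prod_{l=2j}^{i-1}\Big(1+\frac2l\Big)-1\geq\frac g2\cdot\frac{i(i+1)}{2j(2j+1)}.
\]
Adding the three ranges gives
\[
\sum_{i\geq j}\frac1{x_i}\leq\frac jg\big(1+2(1+\ln j)+4\big)\leq\frac{13j}{160k^2}\leq\frac{j}{12k^2},
\]
which proves (\ref{gapsum}).

Given $(y_i)_{i\geq j}$, put $\mathbf z=\sum_{i\geq j}y_i\mathbf w_i$, and choose $(y_i)_{i<j}$ to minimize $\sum_{i<j}y_i^2+\|W^T\mathbf y\|^2$. The minimizer is linear in $\mathbf z$ and the minimum is $\mathbf z^TG_j^{-1}\mathbf z$. The resulting vectors $\mathbf y$ form a subspace of dimension $N'-j+1$. On it, Lemma~\ref{greedy}, the Cauchy--Schwarz inequality and (\ref{gapsum}) give
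\[
\mathbf y^T(I+WW^T)\mathbf y
\leq\sum_{i\geq j}y_i^2+\theta_j\Big(\sum_{i\geq j}|y_i|\Big)^2
\leq\sum_{i\geq j}(1+x_i)y_i^2
\leq d_j\,\mathbf y^TT^{-1}\mathbf y.
\]
The Courant--Fischer theorem, applied to the vectors $T^{-1/2}\mathbf y$, yields $\lambda_j\leq d_j$. $\quad\square$

\subsection{Example}

The five-node shape of \cite{NL} has nodes $(2,2)$, $(3,1)$, $(4,2)$, $(3,5)$, $(1,4)$. Its largest triangle is formed by the second, fourth and fifth nodes. Up to scale, the vectors in (\ref{tri}) are
\[
\mathbf c=(8,-5,0,1,-4)^T,\qquad \mathbf c'=(0,-7,8,-5,4)^T.
\]
The nonzero eigenvalues of $t\mathbf c\mathbf c^T+t'\mathbf c'\mathbf c'^T$ have sum $106t+154t'$ and product $16128\,tt'$. Solving for $t,t'>0$ shows that this nine-edge graph realizes every spectrum with $d_1\geq\frac54d_2$. The spectrum of ratio $2$ is realized in \cite{NL} with eight edges. By Theorem~\ref{floor}, there are other five-node shapes for which no choice of eigenvectors achieves that count with the same spectrum.

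\section{Sparse Assignment of General Spectra}\label{sec:upper}

We now allow arbitrary multiplicities. The construction has three parts. A sparse orthogonal change of coordinates removes the dependence on the shape. An expander with sparse certificates handles the resulting standard kernel. Spare coordinates then absorb the difference between the eigenvalues of the expander and those prescribed.

\subsection{Standard form for the shape}

The first lemma is the weighted Haar basis; compare \cite{CS}.

\begin{lem}\label{haar}
Every unit vector in $\R^m$ is the first column of a $(1+\lceil\log_2m\rceil)$-sparse orthogonal matrix.
\end{lem}

\begin{lem}\label{standard}
Let $V_1$ be an $n_1\times k$ matrix with orthonormal columns and no zero row, and let $n\geq n_1$. There is an $O(\log n)$-sparse orthogonal matrix $Q_1$, of order $n_2\leq k(k+1)n$, such that
\[
Q_1\begin{pmatrix}V_1\\0\end{pmatrix}=\begin{pmatrix}n^{-1/2}\,\one_n\otimes I_k\\0\end{pmatrix}.
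\]
\end{lem}
\textbf{Proof:} Both lemmas are proved in Appendix~\ref{appB}.

\subsection{Eigenvalue assignment for the standard kernel}

Call a matrix \emph{$\tau$-local} if it equals $GG^T$ for some $\tau$-sparse matrix $G$. Its quadratic form is then a sum of squares in which each variable appears at most $\tau$ times. The matrix itself may be dense. Write $J_n=\one\one^T/n$ and $P=I-J_n$.

\begin{lem}\label{expander}
Let $p$ be prime, $b=p^2$, $n=b^\ell$ with $\ell\geq1$, and $\eta=2\ell/\sqrt p$. Let $\tau\geq16b(\log_2n)^2$ be an integer. There is a symmetric $(b+1)$-sparse $n\times n$ matrix $L$ such that
\[
L-(1-\eta)P\qquad\text{and}\qquad(1+\eta)P-L
\]
are both $\tau$-local.
\end{lem}
\textbf{Proof:} See Appendix~\ref{appC}.

\medskip
The next lemma embeds $L$ in a larger sparse matrix. The eigenvalues of $L$ never need to be known.

\begin{lem}\label{dilation}
In the setting of Lemma~\ref{expander}, put $m=(2\tau+1)n-1$. Let $0<\alpha_j\leq1-\eta$ and $\beta_j\geq1+\eta$ for $1\leq j\leq m$. There is a symmetric matrix $M$ of order $2m+1$ with $\nnz(M)=O(b\tau^2n)$, whose kernel is spanned by $(\one_n,\mathbf 0)$ and whose nonzero eigenvalues are the $\alpha_j$ and $\beta_j$.
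\end{lem}

\textbf{Proof:} Write the two matrices of Lemma~\ref{expander} as $G_1G_1^T$ and $G_2G_2^T$. After deleting or adding zero columns, each $G_i$ has exactly $\tau n$ columns. Put
\[
F=(2\eta)^{-1/2}\begin{pmatrix}G_1&G_2\end{pmatrix},\qquad
S=(1+\eta)I_{\tau n}\oplus(1-\eta)I_{\tau n}.
\]
Then $F$ is $2\tau$-sparse, $FF^T=P$ and $FSF^T=L$. In particular $F^T\one=0$, $PF=F$, and $F^TF$ is an orthogonal projection. Lemma~\ref{haar} gives a $\tau$-sparse $n\times(n-1)$ matrix $\Psi$ with $\Psi^T\Psi=I$ and $\Psi\Psi^T=P$. Define the $(m+1)\times m$ matrix
\[
U=\begin{pmatrix}F&0\\ I-F^TF&F^T\Psi\end{pmatrix}.
\]
Since $(I-F^TF)F^T=0$, we have $U^TU=I$. Also $U^T(\one_n,\mathbf 0)=0$, so the columns of $U$ are an orthonormal basis of the complement of that vector. With $\widehat S=S\oplus I_{n-1}$,
\[
U\widehat SU^T=\begin{pmatrix}L&FS-LF\\ SF^T-F^TL&\;S-F^TFS-SF^TF+F^TLF+F^TF\end{pmatrix}.
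\]
By (\ref{count}), $\nnz(U)=O(\tau^2n)$ and $\nnz(U\widehat SU^T)=O(b\tau^2n)$.

The $j$th diagonal entry $s_j$ of $\widehat S$ lies in $[\alpha_j,\beta_j]$. Put $g_j=\sqrt{(s_j-\alpha_j)(\beta_j-s_j)}$ and $s_j'=\alpha_j+\beta_j-s_j$. The matrix $\left(\begin{smallmatrix}s_j&g_j\\ g_j&s_j'\end{smallmatrix}\right)$ has trace $\alpha_j+\beta_j$ and determinant $\alpha_j\beta_j$. With $\Gamma=\operatorname{diag}(g_j)$ and $S'=\operatorname{diag}(s_j')$, the matrix
\[
M=(U\oplus I)\begin{pmatrix}\widehat S&\Gamma\\ \Gamma&S'\end{pmatrix}(U\oplus I)^T
=\begin{pmatrix}U\widehat SU^T&U\Gamma\\ \Gamma U^T&S'\end{pmatrix}
\]
therefore has the stated eigenvalues, kernel and number of nonzero entries. $\quad\square$

\subsection{Tensegrity for an arbitrary shape}

Lemma~\ref{dilation} uses many coordinates on which the kernel vanishes. We find them among the affine dependencies within groups of vehicles, so no vehicles are added.

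\begin{thm}\label{main}
Let $1\leq r\leq N'/2$ and $0<\epsilon\leq1$, and suppose that $d_r\geq(1+\epsilon)d_{N'+1-r}$. Then
\[
E(D)\leq C\,\frac{N^2}{r}\,\frac{(\log N)^{28}}{\epsilon^{20}},
\]
where $C$ depends only on $k$.
\end{thm}

\textbf{Proof:} Rescale $D$ so that $d_{N'+1-r}=1-\epsilon/3$. Then $r$ entries are at most $1-\epsilon/3$ and $r$ entries are at least $1+\epsilon/3$. Let $\mu=\lceil\log_2N\rceil$. By Bertrand's postulate there is a prime $p$ between $(6\mu/\epsilon)^2$ and $2(6\mu/\epsilon)^2$. Put
\[
b=p^2=O(\mu^4/\epsilon^4),\qquad \tau=16b\mu^2.
\]
If $r<3k^3b\tau$, the asserted bound exceeds $N^2$ for suitable $C$. Otherwise let $n=b^\ell$ be the largest power of $b$ with $3k^2\tau n\leq r$. Then $1\leq\ell\leq\mu$, and
\begin{equation}\label{nsize}
n>\frac{r}{3k^2b\tau}\geq k.
\end{equation}
Lemmas~\ref{expander} and~\ref{dilation} apply with $\eta\leq\epsilon/3$. Moreover $km\leq r$ and $k(k+1)n\leq N$.

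Divide the nodes into $\lfloor n/k\rfloor$ groups, each of size at most $h=3kN/n$. Within each group, apply an orthogonal transformation to the rows of $V$ that leaves at most $k$ of them nonzero. After permuting rows we have an $h$-sparse orthogonal matrix $Q_0$ with $Q_0V=\binom{V_1}{0}$, where $V_1$ has at most $n$ rows, none of them zero. Take $Q_1$ from Lemma~\ref{standard} and set $Q=(Q_1\oplus I)Q_0$. Then $Q$ maps $K$ onto the column space $K_0$ of $\binom{\one_n\otimes I_k}{0}$.

Apply Lemma~\ref{dilation} $k$ times, using up the $km$ smallest and the $km$ largest entries of $D$. Form the direct sum of the $k$ resulting matrices and the diagonal matrix of the remaining entries. After permuting coordinates, this is an $N\times N$ matrix $M_0$ with kernel $K_0$ and nonzero eigenvalues $D$. Hence
\[
\Omega=Q^TM_0Q
\]
is a tensegrity for the given placement, with spectrum $D$.

To count edges, write $M_0=M_1+M_2$, where $M_2$ consists of the diagonal entries of $M_0$ outside the first $n_2$ coordinates. The matrix $Q^TM_2Q=Q_0^TM_2Q_0$ is block diagonal with respect to the groups, so it has at most $Nh$ nonzero entries. Next, $\nnz(M_1)=O(b\tau^2n)$ and $Q$ is $O(\mu h)$-sparse. By (\ref{count}) and (\ref{nsize}),
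\[
\nnz(\Omega)\leq Nh+O(\mu^2h^2b\tau^2n)
=O\Big(\frac{N^2}{n}\,\mu^2b\tau^2\Big)
=O\Big(\frac{N^2}{r}\,\mu^2b^2\tau^3\Big).
\]
Finally, $\mu^2b^2\tau^3=O(\mu^8b^5)=O(\mu^{28}/\epsilon^{20})$. $\quad\square$

\section{Cost of Clustered and Repeated Eigenvalues}\label{sec:lower}

The lower bounds in this section hold for every placement.

\subsection{Clustered eigenvalues}

For $N'\geq2$ define the \emph{spread} of $D$ by
\[
\delta=\max_{1\leq r\leq N'/2}\ \min\Big\{\frac rN,\ \frac{d_r}{d_{N'+1-r}}-1\Big\}.
\]
For spectra of bounded ratio, the spread decides whether a nearly linear number of edges is possible.

\begin{thm}\label{spread}
If $D$ has ratio at most $\kappa$ and spread $\delta$, then for every placement
\[
2e(\mathbf q,D)+N\geq\frac{N^2}{k+3\kappa^2\delta N}.
\]
If $\delta>0$, then $E(D)=O(N\delta^{-21}(\log N)^{28})$. Hence, for a sequence of spectra of bounded ratio with $N\to\infty$, $E(D)\leq N(\log N)^{O(1)}$ if and only if $\delta\geq(\log N)^{-O(1)}$.
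\end{thm}

\textbf{Proof:} Let $\Omega$ have $e$ edges and let $a>0$. The entries of $I-\Omega/a$ sum to $N$, and at most $2e+N$ of them are nonzero. The Cauchy--Schwarz inequality gives
\begin{equation}\label{frob}
N^2\leq(2e+N)\,\|I-\Omega/a\|_F^2=(2e+N)\Big(k+\sum_j(d_j/a-1)^2\Big).
\end{equation}
Take $a=d_{\lceil N'/2\rceil}$ and $r=\lfloor\delta N\rfloor+1$. If $r\leq N'/2$, then $d_r\leq(1+\delta)d_{N'+1-r}$ by the definition of $\delta$. If $r>N'/2$, then $N'-1\leq2(r-1)$. In both cases $|d_j/a-1|\leq\delta$ for all but at most $2(r-1)\leq2\delta N$ indices. The sum in (\ref{frob}) is therefore at most $N\delta^2+2\delta N\kappa^2\leq3\kappa^2\delta N$. The upper bound is Theorem~\ref{main} with $\epsilon=\delta$ and an index $r\geq\delta N$ attaining the spread. $\quad\square$

\subsection{Repeated eigenvalues}

When the spread is bounded below, the lower bound of Theorem~\ref{spread} is only linear. Multiplicities impose a further cost. If $\Omega$ has few distinct eigenvalues, a polynomial of low degree in $\Omega$ has low rank. This remains true after the nodes of highest degree are deleted. If there are too few edges the polynomial is then also sparse, and the following lemma forces most of it to vanish.

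\begin{lem}\label{lowrank}
Let $M$ be symmetric of rank at most $\rho$, and suppose that all but $x$ of its rows have at most $\Delta$ nonzero entries. Then deleting at most $x+\rho\Delta$ rows, and the same columns, leaves a zero matrix.
\end{lem}

\textbf{Proof:} Delete the $x$ exceptional rows and columns. The row space of what remains is spanned by at most $\rho$ rows, so at most $\rho\Delta$ columns are nonzero. Delete these and the corresponding rows. $\quad\square$

\begin{thm}\label{two}
Suppose that a tensegrity has $e$ edges and exactly two distinct nonzero eigenvalues, with ratio $\kappa$. Then
\[
2e+N\geq\frac{R\ln R}{4\sqrt k},\qquad\text{where } R=\frac{N}{2\kappa+4}.
\]
\end{thm}

\textbf{Proof:} Scale the eigenvalues to $1$ and $\kappa$, so that $(\Omega-I)(\Omega-\kappa I)=\kappa H$. Let $a_j$ be one plus the degree of node $j$. Number the nodes so that $a_1\geq\cdots\geq a_N$, and put $s_h=\sum_{j\geq h}a_j^2$.

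Fix an integer $h$ with $1\leq h\leq R+1$, and let $T=\{h,\ldots,N\}$. Let $A$ be the principal submatrix of $\Omega$ on $T$, and $B$ the submatrix with rows in $T$ and columns outside $T$. Then
\[
M:=(A-I)(A-\kappa I)=\kappa H_{TT}-BB^T.
\]
The first expression gives $\nnz(M)\leq s_h$, and the second gives $\operatorname{rank}M\leq k+h-1\leq kh$. Apply Lemma~\ref{lowrank} with $\Delta=\sqrt{s_h/(kh)}$ and $x\leq s_h/\Delta$. It shows that $M$ vanishes on a subset of $T$ with $N-t$ elements, where
\[
t\leq h-1+2\sqrt{khs_h}.
\]
Let $\mathbf z\in\R^N$ be the indicator vector of this subset. Since $\one\in K$, we have $\mathbf z^TH\mathbf z\geq(N-t)^2/N$ and $\|\Omega\mathbf z\|=\|\Omega(\one-\mathbf z)\|\leq\kappa\sqrt t$. Therefore
\[
0=\kappa\,\mathbf z^TH\mathbf z-\|B^T\mathbf z_T\|^2\geq\kappa(N-2t)-\kappa^2t,
\]
which says that $t\geq2R$. As $h-1\leq R$, we obtain $\sqrt{s_h/h}\geq R/(2h\sqrt k)$. Summing over $h$,
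\[
\Phi(\mathbf a):=\sum_{h=1}^N\sqrt{s_h/h}\geq\frac{R\ln R}{2\sqrt k}.
\]
The function $\Phi$ is a norm. On the vector with $l$ leading ones followed by zeros, it is at most $\sum_{h\leq l}\sqrt{l/h}\leq2l$. The nonincreasing vector $\mathbf a$ is a nonnegative combination of such vectors, so $\Phi(\mathbf a)\leq2\sum_ja_j=2(2e+N)$. $\quad\square$

\begin{cor}\label{twocor}
Fix $k$ and $\kappa>1$. Let $D$ take two values with ratio $\kappa$, and let $r$ be the smaller of their multiplicities. For all large $N$ and every placement,
\[
c\,\max\Big\{\frac{N^2}{r},\ N\log N\Big\}\leq e(\mathbf q,D)\leq C\,\frac{N^2}{r}(\log N)^{28},
\]
where $c,C>0$ depend only on $k$ and $\kappa$.
\end{cor}

\textbf{Proof:} Theorem~\ref{two} gives $e\geq cN\log N$, so $2e+N\leq3e$ for large $N$. Taking $a$ to be the more frequent value in (\ref{frob}) gives $3e\geq N^2/(k+r\kappa^2)$. The upper bound is Theorem~\ref{main} with $\epsilon=\min\{1,\kappa-1\}$. $\quad\square$

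\medskip
Allowing any fixed number of values does not restore a linear bound.

\begin{thm}\label{few}
Fix $k$, $\kappa$ and $s$. For any sequence of tensegrities with $N\to\infty$, ratio at most $\kappa$ and at most $s$ distinct nonzero eigenvalues, the number $e$ of edges satisfies $e/N\to\infty$.
\end{thm}

\textbf{Proof:} Suppose that $e\leq CN$ along a subsequence, and scale the nonzero eigenvalues into $[1,\kappa]$. Let $\pi_N(j)$ be $j/N$ times the number of nodes of degree $j$. Passing to a further subsequence, $\pi_N(j)\to\pi(j)$ for every $j$, and $\sum_j\pi(j)\leq2C$. Choose $\Delta_N\to\infty$ so slowly that $\sum_{j\leq\Delta_N}|\pi_N(j)-\pi(j)|\to0$. Let $T$ be the set of nodes of degree at most $\Delta_N$. Its complement has $h=o(N)$ elements.

For every fixed $l$, a set $X\subset T$ has total degree at most $l|X|+N\sum_{j>l}\pi(j)+o(N)$. Letting $l$ grow shows that any $o(N)$ nodes of $T$ have $o(N)$ neighbors.

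Let $f(x)=\prod_\lambda(1-x/\lambda)$, the product being over the distinct nonzero eigenvalues, so that $f(\Omega)=H$. Let $A$ be the principal submatrix of $\Omega$ on $T$. The matrix $\Omega-(A\oplus0)$ has rank at most $2h$. Replacing the factors of $f(\Omega)$ one at a time gives
\[
\operatorname{rank}f(A)\leq\rho:=k+2sh=o(N).
\]
Choose $\Delta_N'\to\infty$ with $\rho(\Delta_N'+1)^s=o(N)$. Only $o(N)$ nodes of $T$ have degree greater than $\Delta_N'$. By the previous paragraph, only $o(N)$ nodes lie within distance $s$ of them in the graph induced on $T$. Every other row of $f(A)$ has at most $(\Delta_N'+1)^s$ nonzero entries. By Lemma~\ref{lowrank}, $f(A)$ vanishes on a set of $N-o(N)$ nodes.

Let $\mathbf z$ be the indicator vector of that set. Then $\|A\mathbf z_T\|\leq\|\Omega(\one-\mathbf z)\|=o(\sqrt N)$. Write $f(x)=1-xg(x)$. On $[0,\kappa]$, which contains the eigenvalues of $A$, the polynomial $g$ is bounded in terms of $s$ and $\kappa$. Hence
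\[
0=\mathbf z_T^Tf(A)\mathbf z_T=\|\mathbf z\|^2-(A\mathbf z_T)^Tg(A)\mathbf z_T=N-o(N),
\]
a contradiction. $\quad\square$

\section{Final Remarks}\label{sec:final}

We have shown that the eigenvalues of a tensegrity model can be fixed in advance without all-to-all coupling, provided they are not too concentrated. In the plane, sufficiently separated eigenvalues cost exactly $3N-6$ edges in the worst case over shapes, and no list costs less. For lists of bounded ratio, the spread determines whether a nearly linear number of edges is possible. A list of bounded ratio with a bounded number of distinct values always costs a superlinear number.

The exponents in Theorem~\ref{main} have not been optimized, and that theorem improves on the complete graph only for very large $N$. For two values of fixed ratio and equal multiplicity, Corollary~\ref{twocor} leaves the power of the logarithm between $1$ and $28$. We also do not know whether equally spaced eigenvalues in $[1,2]$ can be assigned to every shape with $O(N)$ edges.

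Two further limitations matter for control. The assigned eigenvalues are those of the stress matrix. They fix the poles of the linear model, but the second variation of the augmented potential in \cite{NL} contains an additional term that we do not assign. Also, our constructions treat one shape at a time and are not claimed to vary smoothly with it, so the tracking results of \cite{NL} do not carry over automatically.

\appendix

\section{APPENDIX}\label{appA}

We prove Lemma~\ref{greedy}. Having chosen $\mathbf w_1,\ldots,\mathbf w_{j-1}$, let $\mathbf w_j$ maximize $\mathbf w^TG_j^{-1}\mathbf w$ among the remaining vectors, and call the maximum $\sigma_j$. Since $G_j$ increases with $j$, we have $k\geq\sigma_1\geq\sigma_2\geq\cdots$. It therefore suffices to show that $j\sigma_j\leq6k^2$ when $j$ is a power of two.

This holds for $j=1$. Assume it for $j$, and let $2j\leq N'$. If $j\leq3k$, then $2j\sigma_{2j}\leq6k^2$ directly. Suppose that $j>3k$. We have $\det G_{i+1}=(1+\sigma_i)\det G_i$ and $\operatorname{tr}(G_j^{-1}G_{2j})\leq k+j\sigma_j$. The inequality of arithmetic and geometric means gives
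\[
(1+\sigma_{2j})^j\leq\frac{\det G_{2j}}{\det G_j}\leq\Big(1+\frac{j\sigma_j}{k}\Big)^k
\leq(1+6k)^k\leq(1+k)^{3k}\leq\Big(1+\frac{3k^2}{j}\Big)^j.
\]
The last step holds because the right side increases with $j$ and equals $(1+k)^{3k}$ at $j=3k$. Hence $2j\sigma_{2j}\leq6k^2$. $\quad\square$

\section{APPENDIX}\label{appB}

We prove Lemma~\ref{haar} by induction on $m$, the case $m=1$ being clear. Split the coordinates into two nonempty parts of size at most $\lceil m/2\rceil$. Write the given vector as $(\alpha\mathbf u,\beta\mathbf v)$, with $\mathbf u,\mathbf v$ unit vectors and $\alpha^2+\beta^2=1$. Take the direct sum of the matrices for $\mathbf u$ and $\mathbf v$. Replace its columns $(\mathbf u,\mathbf 0)$ and $(\mathbf 0,\mathbf v)$ by $(\alpha\mathbf u,\beta\mathbf v)$ and $(\beta\mathbf u,-\alpha\mathbf v)$. The matrix stays orthogonal, and each row gains at most one nonzero entry. $\quad\square$

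\medskip
We now prove Lemma~\ref{standard}. Let $\mathbf v_i^T$ be the rows of $V_1$, and let
\[
\mathcal Z=\Big\{\mathbf z\in\R^{n_1}:\ z_i\geq0,\ \sum_iz_i\mathbf v_i\mathbf v_i^T=I_k\Big\}.
\]
Taking traces shows that $\mathcal Z$ is a bounded polytope of dimension less than $n_1$. It contains $\one$. It is cut out of the nonnegative orthant by $\binom{k+1}2$ equations, so each vertex has at most that many nonzero entries. By Carath\'eodory's theorem, $\one$ is a convex combination of $n$ vertices, with repetitions and zero weights allowed.

We equalize the weights by the alias method \cite{Wal}. If $l\geq2$ weights sum to $l/n$, the smallest is at most $1/n$ and the largest is at least $1/n$. Remove the smallest, together with enough of the largest to make up $1/n$, and continue with the other $l-1$. This gives
\[
\one=\frac1n\sum_{g=1}^n\mathbf z^{(g)},
\]
where each $\mathbf z^{(g)}\in\mathcal Z$ is a convex combination of at most two vertices. Each $\mathbf z^{(g)}$ thus has at most $k(k+1)$ nonzero entries.

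Index new coordinates by the pairs $(i,g)$ with $z_i^{(g)}>0$. Their number $n_2$ is at most $k(k+1)n$. For each $i$, the numbers $(z_i^{(g)}/n)^{1/2}$ form a unit vector, which we complete to an orthogonal matrix by Lemma~\ref{haar}. Take the direct sum over $i$, and move the $n_1$ given columns to the front. The result is an $O(\log n)$-sparse orthogonal matrix $X$, and row $(i,g)$ of $X\binom{V_1}{0}$ is $(z_i^{(g)}/n)^{1/2}\mathbf v_i^T$.

For fixed $g$, these rows form $n^{-1/2}$ times a matrix with orthonormal columns, because $\mathbf z^{(g)}\in\mathcal Z$. An orthogonal matrix of order at most $k(k+1)$ turns them into $n^{-1/2}\binom{I_k}{0}$. Apply these matrices to the corresponding rows of $X$, and permute rows so that the $n$ copies of $I_k$ come first. The resulting matrix is $Q_1$. $\quad\square$

\section{APPENDIX}\label{appC}

We prove Lemma~\ref{expander}. The graphs are iterated zig-zag products with the affine-plane graph, as in \cite{RVW}. What we add is a count of the squares that certify their expansion. We use two immediate facts. The sum of a $\tau$-local and a $\tau'$-local matrix is $(\tau+\tau')$-local, and a positive semi-definite block diagonal matrix with blocks of order $b$ is $b$-local.

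Let $B$ be the symmetric matrix indexed by $\mathbb F_p^2$ whose entry at $((x,y),(x',y'))$ is $1/p$ if $y+y'=xx'$ and zero otherwise. Its rows sum to one. Counting common neighbors gives $B^2=J_b+p^{-1}(I-I_p\otimes J_p)$, so $\|B-J_b\|\leq p^{-1/2}$.

We construct symmetric matrices $A_\ell$ of order $b^\ell$, with row sums one and with $bA_\ell$ having nonnegative integer entries, such that
\begin{equation}\label{induct}
\frac{2\ell}{\sqrt p}\,I\pm(A_\ell-J_{b^\ell})\quad\text{are both $4b\ell$-local.}
\end{equation}
Start with $A_1=J_b$. Given $A_\ell$ of order $n$, give each index $v$ a set of $b$ slots, and assign $b(A_\ell)_{vw}$ of them to each $w$. For $v\neq w$, match the slots of $v$ assigned to $w$ with the slots of $w$ assigned to $v$. Leave the slots of $v$ assigned to $v$ fixed. This defines a symmetric permutation matrix $R$ of order $nb$. With $\Pi=I_n\otimes J_b$ we have $\Pi R\Pi=A_\ell\otimes J_b$. Put
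\[
\widetilde B=I_n\otimes B,\qquad A_{\ell+1}=\widetilde BR\widetilde B.
\]
This matrix is symmetric with row sums one, and $bA_{\ell+1}=(p\widetilde B)R(p\widetilde B)$ has nonnegative integer entries.

Let $Y=\widetilde B-\Pi$ and $Z=\widetilde B+\Pi$, so that $\|Y\|\leq p^{-1/2}$ and $\|Z\|\leq2$. The error introduced at this step is
\[
\Theta=A_{\ell+1}-A_\ell\otimes J_b=\tfrac12(YRZ+ZRY).
\]
With $t=2\sqrt p$ and $X_\pm=t^{1/2}Y\pm t^{-1/2}ZR$, we have
\[
\frac2{\sqrt p}\,I\pm\Theta=\frac12X_\pm X_\pm^T+\Big(\frac2{\sqrt p}\,I-\frac t2Y^2-\frac1{2t}Z^2\Big).
\]
The matrices $X_\pm$ are $2b$-sparse, and the last term is positive semi-definite and block diagonal. So the left side is $3b$-local. For the inherited error, with $\eta=2\ell/\sqrt p$,
\[
\eta I\pm(A_\ell-J_n)\otimes J_b=\big(\eta I\pm(A_\ell-J_n)\big)\otimes J_b+\eta(I-\Pi).
\]
The first term is $4b\ell$-local, since a factor $G$ in (\ref{induct}) yields the factor $G\otimes b^{-1/2}\one_b$. The second term is $b$-local. Adding the two displays proves (\ref{induct}) for $\ell+1$.

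It remains to replace $I$ by $P$ in (\ref{induct}). Let $n=b^\ell$, and write either matrix in (\ref{induct}) as $GG^T$, where $G$ is $4b\ell$-sparse and has no zero column. Then $G$ has at most $4b\ell n\leq n^3$ columns. Since $GG^T\one=\eta\one$, the vector $\mathbf u=G^T\one/\sqrt{\eta n}$ is a unit vector, and $G\mathbf u\mathbf u^TG^T=\eta J_n$. Complete $\mathbf u$ to an orthogonal matrix $(\mathbf u\ \ X)$ by Lemma~\ref{haar}. As $n\geq4$, the matrix $X$ is $4\log_2n$-sparse. Hence $GX$ is $\tau$-sparse, and
\[
(GX)(GX)^T=GG^T-\eta J_n=\eta P\pm(A_\ell-J_n).
\]
For $L=I-A_\ell$, which is $(b+1)$-sparse, these two matrices are $(1+\eta)P-L$ and $L-(1-\eta)P$. $\quad\square$

\end{document}
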